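\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KH}{K_{\mathcal H}}
\newcommand{\KW}{K_{\mathcal W}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\bF}{\bm F}
\newcommand{\bQ}{\bm Q}
\newcommand{\bW}{\bm W}
\newcommand{\one}{\bm 1}

\title{A Short Proof of the H\"older Approximation Bound\\ for Transformer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Lai, Sun, Wang and Yan proved that softmax Transformers of fixed depth and width $O(\varepsilon^{-dn/\gamma})$ approximate $\gamma$-H\"older maps on $[0,1]^{d\times n}$ with error $O(\varepsilon)$ in $L^p$, for every $p\in[1,\infty]$. We give a short proof of this theorem from the definitions. First, we round the input to a grid, encode it as an integer, and look up the target value by linear interpolation. This settles $p<\infty$. Second, we trap the rounding map between two continuous staircases and subtract a multiple of the resulting gap from the output. The network then never overshoots by more than the rounding error, and a running maximum over $dn+1$ grids settles $p=\infty$. No contextual mapping theorem, median network or parallelization of Transformers is needed. Every constant in the original statement is matched or improved. In particular, two attention heads suffice for $p=\infty$, in place of $3^{dn}$.
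\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} acts on a sequence of $n$ tokens in $\R^d$ by alternating self-attention with a feed-forward map shared by all tokens. A basic question is how large such a network must be to approximate a given map to a given accuracy.

Yun et al.\ \cite{yun} proved universality in $L^p$ for $p<\infty$, and Kajitsuka and Sato \cite{kajitsuka} showed that one attention layer is enough. Jiao, Lai, Sun, Wang and Yan \cite{source} obtained a rate and included the uniform norm. By their main theorem, fixed depth and $O(\varepsilon^{-dn/\gamma})$ parameters suffice for $\gamma$-H\"older targets and all $p\in[1,\infty]$.

Their proof rests on two earlier results. One is the contextual mapping theorem of \cite{kajitsuka}, which separates finitely many sequences by analyzing the softmax. The other is the horizontal shift method of Lu et al.\ \cite{lu}, which repairs the errors near the faces of the grid cells by taking nested medians of $3^{dn}$ translated networks. For feed-forward networks, later work \cite{siegel,hong,nagler} reduces the number of copies, but still has to construct a network for their median.

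This paper reproves the theorem of \cite{source} without these tools. Its contributions are the following.
\begin{itemize}
\item We reduce the case $p=\infty$ to a one-line Lipschitz estimate and the pigeonhole principle (Proposition \ref{pro:max}). The estimate makes the errors near the faces one-sided, so a maximum removes them.
\item We obtain both cases from one explicit integer code, which uniform attention computes within the standard architecture. For $p<\infty$ it needs neither extra rows nor extra layers.
\item The simpler construction is also smaller. The factor $3^{dn}$ disappears from the embedding dimension, the number of heads and the width.
\end{itemize}

\subsection{Organization}

Section \ref{sec:results} fixes the architecture and states the results. Section \ref{sec:discussion} compares the argument with earlier ones and credits the ideas it borrows. Section \ref{sec:proofs} contains the proofs.

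\section{Summary of Results}\label{sec:results}

\textit{Notation}. Let $[m]=\{1,\dots,m\}$, $N=dn$ and $\Omega=[0,1]^{d\times n}$. Our $d$ is called $d_x$ in \cite{source}. The $j$-th column of $\bX$ is $\bX_{:,j}$, the all-one vector in $\R^m$ is $\one_m$, and $\bm e_r$ is a standard basis vector. We write $\sigma_R[t]=\max\{t,0\}$, and $\sigma_S$ for the softmax applied to each column. Scalar functions and maxima act on vectors and matrices entry by entry. The $L^p$-norm of a matrix-valued map is the $L^p$-norm of its Frobenius norm $\|\cdot\|_F$.

\subsection{Approximation Rates}

We use the architecture of \cite{source} without change.

\textbf{Embedding and projection:} These are the maps $\bX\mapsto\bm E_{in}\bX+\bm P$ and $\bZ\mapsto\bm E_{out}\bZ$, where $\bm E_{in}\in\R^{D\times d}$, $\bm P\in\R^{D\times n}$ and $\bm E_{out}\in\R^{d\times D}$.

\textbf{Self-attention layer:} With $H$ heads of size $S$, this is
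\[
\bZ\mapsto\bZ+\sum_{h=1}^H\bW_h^{(O)}\bW_h^{(V)}\bZ\,\sigma_S\Big[\big(\bW_h^{(K)}\bZ\big)^\top\big(\bW_h^{(Q)}\bZ\big)\Big],
\]
where $\bW_h^{(V)},\bW_h^{(K)},\bW_h^{(Q)}\in\R^{S\times D}$ and $\bW_h^{(O)}\in\R^{D\times S}$.

\textbf{Feed-forward layer:} With width $W$, this applies to every column the same map
\[
\bm z\mapsto\bm z+\bW^{(2)}\sigma_R\big[\bW^{(1)}\bm z+\bm b^{(1)}\big]+\bm b^{(2)},\qquad \bW^{(1)}\in\R^{W\times D},\quad \bW^{(2)}\in\R^{D\times W}.
\]

A \emph{block} is a self-attention layer followed by a feed-forward layer. The class $\cT(D,H,S,W,L)$ consists of the compositions of an embedding, $L$ blocks and a projection. It increases with each of its five parameters, because weights can be padded with zeros and a block with zero parameters is the identity.

\begin{definition}[H\"older functions]
For $\gamma\in(0,1]$ and $\KH>0$, a function $f:\Omega\to\R$ belongs to $\mathcal H^\gamma(\Omega,\KH)$ if
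\[
\|f\|_{L^\infty(\Omega)}+\sup_{\bX\ne\bX'}\frac{|f(\bX)-f(\bX')|}{\|\bX-\bX'\|_F^\gamma}\le\KH .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let all entries of $\bF:\Omega\to\R^{d\times n}$ belong to $\mathcal H^\gamma(\Omega,\KH)$, and let $\varepsilon\in(0,1)$ and $p\in[1,\infty]$. Then
\[
\|\cN-\bF\|_{L^p(\Omega)}\le 2dn\,\KH\,\varepsilon
\]
for some Transformer network $\cN$, where
\begin{enumerate}
\item $\cN\in\cT\big(d,\ 1,\ 1,\ 3n\lceil\varepsilon^{-dn/\gamma}\rceil,\ 2\big)$ if $p<\infty$;
\item $\cN\in\cT\big(3d+2,\ 2,\ 1,\ 11n\lceil\varepsilon^{-dn/\gamma}\rceil,\ dn+3\big)$ if $p=\infty$.
\end{enumerate}
\end{theorem}

The same construction covers Sobolev targets.

\begin{corollary}\label{cor:sobolev}
Let $p\in[1,\infty)$, $\KW>0$ and $\varepsilon\in(0,1)$. Suppose that each entry $f$ of $\bF$ has weak first derivatives with $\|f\|_{L^p(\Omega)}^p+\sum_{i,j}\|\partial_{i,j}f\|_{L^p(\Omega)}^p\le\KW^p$. Then some $\cN\in\cT(d,1,1,3n\lceil\varepsilon^{-dn}\rceil,2)$ satisfies $\|\cN-\bF\|_{L^p(\Omega)}\le C\KW\varepsilon$, with $C$ depending only on $dn$.
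\end{corollary}

Two remarks relate these statements to \cite{source}. First, Table \ref{tab:constants} lists the constants of the main theorem there. For all $d,n\ge1$, each of ours is at most the corresponding one, so Theorem \ref{thm:main} implies that theorem in full.

Second, all our key and query matrices are zero. The results therefore hold for any attention mechanism that can average the columns. In particular, item 1 also gives the bound for generalized Transformers in \cite[Section 2.3]{source}, with depth $2$ in place of $O(\log(1/\varepsilon))$.

\begin{table}[t]
\caption{Comparison of constants, with $N=dn$.}\label{tab:constants}
\centering
\smallskip
\begin{tabular}{llcccccc}
\toprule
\textbf{Norm}&\textbf{Reference}&$D$&$H$&$S$&$W/\lceil\varepsilon^{-N/\gamma}\rceil$&$L$&Error$/(\KH\varepsilon)$\\
\midrule
$p<\infty$&\cite{source}&$d$&$1$&$1$&$5n$&$2$&$4N^2$\\
&Theorem \ref{thm:main}&$d$&$1$&$1$&$3n$&$2$&$2N$\\
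\midrule
$p=\infty$&\cite{source}&$5d\,3^N$&$3^N$&$1$&$5n\,3^N$&$2N+2$&$4N^2$\\
&Theorem \ref{thm:main}&$3d+2$&$2$&$1$&$11n$&$N+3$&$2N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussions and Related Works}\label{sec:discussion}

\textbf{Encoding a sequence by a sum.} The plan of rounding, encoding and memorizing is that of \cite{yun,kajitsuka}; see \cite{shen} for feed-forward networks. Attention is used only as a sum in \cite{alberti}. The closest constructions to ours are in \cite[Section 2.3]{source} and \cite{jlwy}. They translate the columns to disjoint intervals, add up digit expansions by uniform attention, and fit a univariate function to the result. We borrow all three ideas, and our case $p<\infty$ is a streamlined form of their argument. They pass through a Kolmogorov--Arnold representation on the Cantor set, and use column-dependent biases and depth of order $\log(1/\varepsilon)$. The uniform bound in \cite{jlwy} also uses the floor function as an activation. With one large digit per entry, the Cantor set and the bit extraction become unnecessary, and the skip connection records the column index.

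\textbf{Removing the trifling region.} A continuous network cannot round exactly near the faces of the cells, a set called the trifling region in \cite{lu}. Both \cite{source} and its extension to higher smoothness by Lai and Sun \cite{laisun} handle it with $3^N$ parallel copies. For feed-forward networks, Siegel \cite{siegel} avoids the exponential cost with a sorting network, Hong and Kratsios \cite{hong} take a median over $2N+1$ grids, and Nagler \cite{nagler} gives a simplified median argument with $O(N)$ copies. These arguments need a majority of good copies, because a bad copy can err in either direction. In ours, a bad copy can only be too small. One good copy is then enough, and the median network is replaced by the update $y\mapsto y+\sigma_R[w-y]$, which already has the form of a residual layer.

Shifted grids with disjoint gaps go back to Kolmogorov \cite{kolmogorov} and Ostrand \cite{ostrand}. A maximum of Lipschitz minorants is the idea behind McShane's extension formula \cite{mcshane}, and Hanin and Sellke \cite{hanin} carry a running maximum beside the input of a narrow network. The step that is new, to our knowledge, is to use the gap between an upper and a lower code as a penalty, as in \eqref{eq:Y}.

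\textbf{Other routes to Transformer rates.} De Feo \cite{defeo} realizes shallow networks exactly inside Transformers and transfers their known rates. That approach covers many activations and norms, but it imports the approximation theorem and needs embedding dimension above $2d$. Shi and Liao \cite{shiliao} use a softmax partition of unity, with a number of tokens that grows as $\varepsilon\to0$. In He et al.\ \cite{he}, the number of blocks grows instead. These results do not yield the sizes in Table \ref{tab:constants}. As in \cite{source}, we place no restriction on the magnitude of the weights.

\section{Proofs}\label{sec:proofs}

We first record what a single layer can do. Say that a map \emph{uses $m$ units} if it can be written as $\bm z\mapsto\bm A\bm z+\bm b+\sum_{l=1}^m\bm a_l\,\sigma_R[\bm v_l^\top\bm z-t_l]$. Unit counts add when maps are summed or stacked.

\begin{enumerate}
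\item[(F1)] A map $\R^D\to\R^D$ that uses $m$ units is a feed-forward layer of width $m+2D$, since $\bm A\bm z=\bm z+(\bm A-\bm I)(\sigma_R[\bm z]-\sigma_R[-\bm z])$.

\item[(F2)] The piecewise linear interpolant of vectors $\bm y_1,\dots,\bm y_m$ at nodes $t_1<\dots<t_m$, extended by constants on both sides, uses $m$ units. It equals $\bm y_1+\sum_l\bm a_l\,\sigma_R[t-t_l]$, where $\bm a_l$ is the jump of its slope at $t_l$.

\item[(F3)] Given a row $r$ and $\lambda\in\R$, one head of size $1$ performs $Z_{r,j}\mapsto Z_{r,j}+\lambda\sum_{k=1}^nZ_{r,k}$ for all $j$ and changes no other row. Take $\bW^{(K)}=\bW^{(Q)}=\bm 0$, so that all softmax weights are $1/n$, together with $\bW^{(V)}=\bm e_r^\top$ and $\bW^{(O)}=n\lambda\bm e_r$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}

Let $K=\lfloor\varepsilon^{-1/\gamma}\rfloor$. Then $2K>\varepsilon^{-1/\gamma}$, so $K^{-\gamma}<2\varepsilon$. If $K=1$, the zero network has error at most $\sqrt N\KH<2N\KH\varepsilon$. We therefore assume $K\ge2$, and note that
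\begin{equation}\label{eq:sizes}
2d\le NK\le K^N\le\varepsilon^{-N/\gamma},\qquad \eta:=\KH\big(\sqrt N/K\big)^\gamma<2\sqrt N\KH\varepsilon .
\end{equation}

\textbf{Rounding.} Fix $0<\delta\le\frac1{2(N+1)K}$. For $s\in[N+1]$, the $s$-th grid has the thresholds $\tau_{s,k}=k/K+2s\delta$, $k\in[K-1]$. Since $\tau_{s,k}\in[\frac kK+2\delta,\frac{k+1}K]$, any two thresholds are at least $2\delta$ apart. Hence the sets
\[
U_s=\bigcup_{k=1}^{K-1}(\tau_{s,k}-\delta,\tau_{s,k}+\delta),\qquad s\in[N+1],
\]
are pairwise disjoint. With $\rho(t)=\min\{1,\sigma_R[t]\}$, define a rounding map and two continuous staircases by
\[
q_s(x)=1+\#\{k:\tau_{s,k}\le x\},\qquad
q_s^-(x)=1+\sum_{k=1}^{K-1}\rho\Big(\frac{x-\tau_{s,k}}\delta\Big),\qquad
q_s^+(x)=q_s^-(x+\delta).
\]
The indicator of $t\ge0$ lies between $\rho(t)$ and $\rho(t+1)$, and all three agree when $|t|\ge1$. Thus
\begin{equation}\label{eq:sandwich}
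q_s^-\le q_s\le q_s^+,\qquad\text{with equality throughout outside }U_s .
\end{equation}
If $x\in[0,1]$ and $q_s(x)=k$, then $k\in[K]$ and $\frac{k-1}K\le x\le\frac{k+1}K$. So $\|\bX-q_s(\bX)/K\|_F\le\sqrt N/K$, and
\begin{equation}\label{eq:holder}
\big|F_{i,j}\big(q_s(\bX)/K\big)-F_{i,j}(\bX)\big|\le\eta\qquad\text{for all }\bX\in\Omega\text{ and all }i,j,s.
\end{equation}

\textbf{Encoding.} Let $B=K+1$ and $\lambda=B^N$. For $\bQ\in\R^{d\times n}$ and $j\in[n]$, put
\[
u_j(\bQ)=\sum_{i=1}^dB^{(j-1)d+i-1}Q_{i,j},\qquad c_j(\bQ)=u_j(\bQ)+\lambda\sum_{k=1}^nu_k(\bQ).
\]
The code $c_j$ is increasing in every entry of $\bQ$. The head in (F3) turns a row $(u_1,\dots,u_n)$ into $(c_1,\dots,c_n)$. The next proposition supplies the maps used before and after this head.

\begin{proposition}\label{pro:code}
\leavevmode
\begin{enumerate}
\item For each $s\in[N+1]$ there are maps $\psi_s^\pm:\R^d\to\R$, each using $2NK$ units, such that $\psi_s^\pm(\bX_{:,j}+2j\one_d)=u_j(q_s^\pm(\bX))$ for all $\bX\in\Omega$ and $j\in[n]$.
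\item There is a map $\bm g:\R\to[-\KH,\KH]^d$, using $nK^N$ units and having $2\KH$-Lipschitz components, such that $\bm g(c_j(\bQ))=\bF(\bQ/K)_{:,j}$ for all $\bQ\in[K]^{d\times n}$ and $j\in[n]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) On $[0,1]$, the staircase $q_s^\pm$ is piecewise linear with at most $2K$ nodes, endpoints included. The intervals $[2j,2j+1]$ are disjoint. So for each $i\in[d]$, (F2) gives a function $\phi_i$ using $2nK$ units with $\phi_i(x+2j)=B^{(j-1)d+i-1}q_s^\pm(x)$ for all $x\in[0,1]$ and $j\in[n]$. Take $\psi_s^\pm(\bm z)=\sum_i\phi_i(z_i)$.

(2) For $\bQ\in[K]^{d\times n}$, the integer $c_j(\bQ)$ has $2N$ digits in base $B$. The upper $N$ digits list the entries of $\bQ$. Among the lower $N$ digits, exactly the $j$-th group of $d$ is nonzero. Hence the $nK^N$ integers $c_j(\bQ)$ are distinct, and we let $\bm g$ be the interpolant (F2) of the required values. Its nodes are at least $1$ apart and its values lie in $[-\KH,\KH]^d$, so the slopes of its components are at most $2\KH$ in absolute value.
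\end{proof}

If an entry of $\bX$ lies in $U_s$, then $\bm g(c_j(q_s^-(\bX)))$ may be unrelated to $\bF(\bX)_{:,j}$. To force such errors downward, define $\bY_s:\Omega\to\R^{d\times n}$ for $s\in[N+1]$ by
\begin{equation}\label{eq:Y}
\bY_s(\bX)_{:,j}=\bm g(c^-)-2\KH\,(c^+-c^-)\one_d,\qquad\text{where }c^\pm=c_j\big(q_s^\pm(\bX)\big).
\end{equation}
Let $\bY_0$ be the constant matrix with all entries equal to $-\KH$.

\begin{proposition}\label{pro:max}
For all $\bX\in\Omega$, $i\in[d]$ and $j\in[n]$,
\[
\Big|\max_{0\le s\le N+1}\bY_s(\bX)_{i,j}-F_{i,j}(\bX)\Big|\le\eta .
\]
\end{proposition}

\begin{proof}
Let $s\ge1$ and $c=c_j(q_s(\bX))$. Since $c_j$ is increasing, \eqref{eq:sandwich} gives $c^-\le c\le c^+$. By Proposition \ref{pro:code}(2),
\begin{equation}\label{eq:key}
\bY_s(\bX)_{i,j}\le g_i(c^-)-2\KH(c-c^-)\le g_i(c)=F_{i,j}\big(q_s(\bX)/K\big).
\end{equation}
By \eqref{eq:holder} and $-\KH\le F_{i,j}(\bX)$, the maximum is at most $F_{i,j}(\bX)+\eta$.

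The matrix $\bX$ has $N$ entries, so one of the $N+1$ disjoint sets $U_s$ contains none of them. For this $s$ we have $c^-=c=c^+$, and equality holds in \eqref{eq:key}. By \eqref{eq:holder}, the maximum is at least $F_{i,j}(\bX)-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Case 1:} $p<\infty$. Take $D=d$ and embed the $j$-th column as $\bX_{:,j}+2j\one_d$. In the first block, attention is the identity and the feed-forward layer is $\bm z\mapsto\psi_1^-(\bm z)\bm e_1$. In the second, attention applies (F3) to row $1$ and the feed-forward layer is $\bm z\mapsto\bm g(z_1)$. With the identity as projection,
\[
\cN(\bX)_{:,j}=\bm g\big(c_j(q_1^-(\bX))\big).
\]
By (F1) and \eqref{eq:sizes}, the width is $\max\{2NK,nK^N\}+2d\le3nK^N\le3n\varepsilon^{-N/\gamma}$.

The inputs with an entry in $U_1$ form a set of measure at most $2NK\delta$. There, each entry of $\cN-\bF$ is at most $2\KH$ in absolute value. Elsewhere $\cN(\bX)=\bF(q_1(\bX)/K)$, and \eqref{eq:holder} applies. Therefore
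\[
\|\cN-\bF\|_{L^p(\Omega)}\le\sqrt N\eta+2\sqrt N\KH(2NK\delta)^{1/p}.
\]
By the strict inequality in \eqref{eq:sizes}, this is below $2N\KH\varepsilon$ for small $\delta$.

\medskip
\textbf{Case 2:} $p=\infty$. Take $D=3d+2$ and write a column as $(\bm z,a,b,\bm w,\bm y)$, with $\bm z,\bm w,\bm y\in\R^d$ and $a,b\in\R$. Embed the $j$-th column as
\[
\big(\bX_{:,j}+2j\one_d,\ 0,\ 0,\ -\KH\one_d,\ -\KH\one_d\big).
\]
In block $s=1,\dots,N+3$, two heads apply (F3) to the rows $a$ and $b$, and the feed-forward layer is
\[
(\bm z,a,b,\bm w,\bm y)\mapsto\Big(\bm z,\ \ \psi_s^-(\bm z),\ \ \psi_s^+(\bm z),\ \ \bm g(a)-2\KH(b-a)\one_d,\ \ \bm y+\sigma_R[\bm w-\bm y]\Big),
\]
except that the first block leaves $\bm w$ unchanged. Here $\psi_s^\pm=0$ for $s>N+1$. This map uses $4NK+nK^N+d$ units. By (F1) and \eqref{eq:sizes}, its width is
\[
nK^N+4NK+7d+4\le11nK^N\le11n\varepsilon^{-N/\gamma}.
\]

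After the first two blocks, $\bm y$ is still $-\KH\one_d$. For each $s\in[N+1]$, the following happens in column $j$.
\begin{itemize}
\item Block $s$ writes $u_j(q_s^-(\bX))$ and $u_j(q_s^+(\bX))$ into $a$ and $b$.
\item Block $s+1$ turns these into the codes $c^-,c^+$ of \eqref{eq:Y}, and then writes $\bY_s(\bX)_{:,j}$ into $\bm w$.
\item Block $s+2$ replaces $\bm y$ by $\max\{\bm y,\bY_s(\bX)_{:,j}\}$.
\end{itemize}
Projecting onto $\bm y$ after block $N+3$ gives $\cN=\max_{0\le s\le N+1}\bY_s$. By Proposition \ref{pro:max} and \eqref{eq:sizes}, $\|\cN-\bF\|_{L^\infty(\Omega)}\le\sqrt N\eta<2N\KH\varepsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sobolev}}

\begin{proof}
Let $K=\lfloor1/\varepsilon\rfloor$, so that $1/K<2\varepsilon$. If $K=1$, the zero network suffices, since $\|\bF\|_{L^p(\Omega)}\le N\KW$. Otherwise use the network of Case 1, with $\bF(\bQ/K)$ in the definition of $\bm g$ replaced by the mean of $\bF$ over the cube $\omega_{\bQ}=\prod_{i,j}\big(\frac{Q_{i,j}-1}K,\frac{Q_{i,j}}K\big]$. Let $\overline{\bF}$ equal this mean on each $\omega_{\bQ}$.

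The map $\bm g$ is bounded and independent of $\delta$. For each $x\in(0,1]$, we have $q_1^-(x)=\lceil Kx\rceil$ once $\delta$ is small. By dominated convergence, $\cN\to\overline{\bF}$ in $L^p(\Omega)$ as $\delta\to0$.

On a cube $\omega\subset\R^N$ of side $1/K$, the Poincar\'e inequality \cite[(7.45)]{gt} bounds the $L^p(\omega)$-distance from $f$ to its mean by $C_0K^{-1}\|\nabla f\|_{L^p(\omega)}$, where $C_0$ depends only on $N$. Summing $p$-th powers over the cubes, and using $\|\nabla F_{i,j}\|_{L^p(\Omega)}\le N\KW$ for each of the $N$ entries, we obtain
\[
\|\overline{\bF}-\bF\|_{L^p(\Omega)}\le C_0N^2\KW/K<2C_0N^2\KW\varepsilon .
\]
The claim follows by taking $\delta$ small.
\end{proof}

\end{document}
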